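# Restoring the Linearity Condition by Enlarging the Central Mean Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares and its iterative extensions produce vectors in the central mean subspace when the predictors satisfy a linearity condition. By Eaton's theorem, only elliptical predictors satisfy this condition for every subspace. We ask when it can always be restored by a modest enlargement of the subspace. Every subspace has a smallest such enlargement, its *linearity hull*. In a single-index regression with a strictly monotone link, the least squares vector and the true index have the same hull. For $p$ standardized predictors with a density and an exponential moment, and for $2d<p$, we find all distributions under which every $d$-dimensional subspace has a hull of dimension at most $2d$. They are spherical about a subspace of dimension at most $d$, or spherical in two orthogonal blocks, or, when $d=1$, have densities constant on a family of isoparametric hypersurfaces. Under the same assumptions on the predictors, we characterize algebraically every bound on the hulls of lines. For $p=3$ the classification fails if the exponential moment is weakened to a stretched exponential one.

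*Key words and phrases.* Central mean subspace, COZY vectors, elliptical distribution, isoparametric hypersurface, self-consistency.

## 1. Introduction

Several methods find directions in the central mean subspace (CMS) of a regression without estimating the mean function. Cook and Li (2002) established this for ordinary least squares (OLS), for fits based on exponential families, and for their COZY vectors, which are covariances between the predictors and iteratively constructed responses. These results require that the conditional mean of the predictors, given their projection on the CMS, be linear. Because the CMS is unknown, the requirement is commonly imposed on every subspace. It then amounts to ellipticity [Eaton (1986)].

The arguments of Cook and Li do not use the minimality of the CMS. They apply to any larger subspace that satisfies the linearity condition. Thus, when the condition fails, the COZY iteration may leave the CMS, but it cannot leave the smallest such enlargement. If the enlargement is small, the methods still reduce dimension. This suggests a question: *For which predictor distributions is the enlargement always small?*

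Earlier work has shown that linearity holds approximately for most directions in high dimensions [Hall and Li (1993), Leeb (2013)], has induced it by reweighting [Cook and Nachtsheim (1994)], and has avoided it by estimating the nonlinear conditional means [Li and Dong (2009), Ma and Zhu (2012)]. The closest exact result that we know is Eaton's theorem, which answers the question when no enlargement is allowed.

In Section 2 we introduce linearity hulls and connect them to OLS. In Section 3 we classify the predictors, having a density and an exponential moment, for which the hull at most doubles the dimension. In Section 4 we study hulls of arbitrary dimension for a single direction, and give illustrations. Section 5 shows that a tail condition is needed. Proofs are collected in the Appendix.

## 2. Linearity hulls and their properties

Throughout, $Z$ is a standardized predictor in $\mathbb R^p$, $p\ge3$, so that $E(Z)=0$ and $\mathrm{Var}(Z)=I$. It has density $q$ and characteristic function $\psi$. Statements about $q$ hold up to a null set. The response $Y$ has finite variance, and $\beta=E(YZ)$ is the OLS vector. We write $P_S$ for the orthogonal projection on a subspace $S$, and $Q_S=I-P_S$.

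### 2.1. Self-consistent subspaces

The linearity condition for $S$ is
$$E(Z\mid P_SZ)=P_SZ. \tag{2.1}$$
Following Tarpey and Flury (1996), we then call $S$ *self-consistent*.

Symmetry is the familiar source of (2.1). If a compact group of orthogonal matrices preserves the law of $Z$, then averaging over the group shows that its space of fixed vectors is self-consistent.

Among the COZY vectors generated by a direction $b$ are some that do not involve the response. Let
$$V(b)=\mathrm{span}\{E[v(b^TZ)Z]: v\text{ bounded and measurable}\}.$$
A vector $a$ is orthogonal to $V(b)$ exactly when $E(a^TZ\mid b^TZ)=0$. In particular, $b\in V(b)$.

**Proposition 1.** *The following are equivalent:*

(i) *$S$ is self-consistent;*

(ii) *$Q_S\nabla\psi(x)=0$ for all $x\in S$;*

(iii) *$V(b)\subseteq S$ for all $b\in S$.*

*Intersections and limits of self-consistent subspaces are self-consistent.*

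### 2.2. The hull

**Definition 1.** The *linearity hull* $L(S)$ is the smallest self-consistent subspace containing $S$. We write $L(b)$ for the hull of $\mathrm{span}(b)$.

By Proposition 1, $L(S)$ is reached by repeatedly adjoining the spaces $V(b)$ of the vectors found so far. It depends only on $S$ and the law of $Z$. By the remark in the Introduction, the COZY iteration started from $\beta$ stays in the hull of the CMS.

For a monotone single-index regression more is true. The next result reduces to the Fisher consistency theorem of Li and Duan (1989) in the spherical case, and its proof adapts their convexity argument.

**Theorem 1.** (i) *If $E(Y\mid Z)=m(b^TZ)$ with $m$ strictly monotone on $\mathbb R$, then $L(\beta)=L(b)$.*

(ii) *For any regression, let $\phi$ be differentiable and strictly convex on $\mathbb R$. Suppose that $\phi'(a+b^TZ)$ is square integrable and that $(a,b)$ solves the exponential family score equation $E[\{Y-\phi'(a+b^TZ)\}Z]=0$. Then $L(b)=L(\beta)$.*

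In case (i), therefore, OLS and the marginal law of $Z$ determine a subspace containing the true index. Its usefulness depends on its dimension.

**Definition 2.** Let $\kappa_d=\max\{\dim L(S):\dim S\le d\}$.

Eaton's theorem says that $\kappa_1=1$ if and only if $Z$ is spherical. If $\kappa_1\le2$, then $L(b)=V(b)$ for every $b$. The index in Theorem 1(i) then lies in the span of $\beta$ and one further COZY vector.

## 3. Predictors with small hulls

### 3.1. Less than twice the dimension

Call $Z$ *spherical about* a subspace $A$ if its law is invariant under all orthogonal maps that fix $A$ pointwise. Call $Z$ *bispherical* if it is spherical about both $B$ and $B^\perp$ for some subspace $B$.

In the first case every subspace containing $A$ is self-consistent, by symmetry, so $\kappa_d\le d+\dim A$. In the second case $P_BS\oplus Q_BS$ is self-consistent for every $S$, so $\kappa_d\le2d$. Below the level $2d$, only the first construction occurs.

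**Theorem 2.** *Let $d\le k<\min(2d,p)$. Then $\kappa_d\le k$ if and only if $Z$ is spherical about a subspace of dimension at most $k-d$.*

### 3.2. Overview of isoparametric foliations

Let $M$ be a compact connected submanifold of $\mathbb R^p$, of codimension $k$, lying in a sphere centered at the origin. It is *isoparametric* if its normal bundle is flat and its principal curvatures along each parallel normal field are constant. We use three known facts.

**I.1** [Terng (1985)]. The sets $\{x+\nu(x):x\in M\}$, with $\nu$ a parallel normal field, partition $\mathbb R^p$ into equidistant compact submanifolds, which are permuted by dilations. They are the *leaves* of an *isoparametric foliation* of codimension $k$. The normal spaces of $M$ are linear subspaces that cover $\mathbb R^p$. Each is the normal space to the leaves at a dense set of its points.

**I.2** [Münzner (1980, 1981)]. If $k=2$, then $M$ is a hypersurface of a sphere with $g\in\{1,2,3,4,6\}$ distinct principal curvatures. The leaves are the joint level sets of $|x|$ and a homogeneous polynomial $F$ of degree $g$, the *Cartan–Münzner polynomial* of $M$. It satisfies
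$$|\nabla F|^2=g^2|x|^{2g-2},\qquad \Delta F=\text{const}\cdot|x|^{g-2}.$$
For $g=1$, $F$ is linear. For $g=2$, $F=|P_Bx|^2-|Q_Bx|^2$. The value $g=3$ requires $p\in\{5,8,14,26\}$ [Cartan (1939)], $g=6$ requires $p\in\{8,14\}$ [Abresch (1983)], and $g=4$ requires even $p$.

**I.3** [Terng (1985), Thorbergsson (1991)]. An isoparametric foliation is a product of a foliation by points and irreducible ones. An irreducible factor of codimension at least three consists of the orbits of the isotropy representation of a symmetric space.

### 3.3. Twice the dimension

We now need a tail condition:

**T:** $E\exp(c|Z|)<\infty$ for some $c>0$.

The main result is the following.

**Theorem 3.** *Assume T and let $1\le d<p/2$. Then $\kappa_d\le2d$ if and only if at least one of the following holds:*

(a) *$Z$ is spherical about a subspace of dimension at most $d$;*

(b) *$Z$ is bispherical;*

(c) *$d=1$, and $q(z)$ is a function of $|z|$ and $F(z)$ for a Cartan–Münzner polynomial $F$ of degree $3$, $4$ or $6$.*

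Case (c) is absent when $p$ is odd and different from 5. It is also peculiar to a single index: the proof shows that a nonspherical distribution of this type has $\kappa_2\ge2+g$.

## 4. Hulls of a single direction

### 4.1. Population structure

A *Laplacian algebra* is a graded algebra of polynomials on $\mathbb R^p$ that contains $1$ and $|x|^2$ and is closed under $\Delta$. Such algebras are finitely generated. Their level sets on the unit sphere are exactly the partitions of the sphere into equidistant compact smooth submanifolds [Mendes and Radeschi (2020, 2023)].

**Theorem 4.** *Assume T. Then $\kappa_1\le k$ if and only if there is a Laplacian algebra, with generators $\rho=(\rho_1,\dots,\rho_N)$, such that*

(i) *$q$ is a function of $\rho$, and*

(ii) *every point lies in a subspace of dimension at most $k$ that is mapped into itself by each $\nabla\rho_i$.*

By (ii), the Jacobian of $\rho$ has rank at most $k$. A bound on the hulls, which concerns only conditional means, therefore forces the whole density to depend on at most $k$ functionally independent polynomials with equidistant level sets.

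### 4.2. One round of iteration

The description becomes explicit when the hulls have dimension at most three, or when one round of COZY vectors reaches the maximal dimension.

**Theorem 5.** *Assume T and let $k=\kappa_1<p$. If $k\le3$, or if $\dim V(b)=k$ for some $b$, then $q$ is constant on the leaves of an isoparametric foliation of codimension $k$.*

*Conversely, assume T and suppose that $q$ is constant on the leaves of the foliation generated by an isoparametric $M$ of any codimension $k$. Then the normal spaces of $M$ are self-consistent, and $\kappa_1\le k$.*

Together with I.2 and I.3, this reduces these cases to products of points, spheres, Cartan–Münzner families and orbits arising from symmetric spaces.

### 4.3. Illustrations

*Matrix predictors.* Let $Z$ be a symmetric $n\times n$ matrix whose law is invariant under orthogonal conjugation, such as a standardized Wishart matrix with identity scale. The matrices that are diagonal in a given orthonormal basis form the fixed space of a group of sign changes. Hence $\kappa_1\le n$, although $p=n(n+1)/2$. If $E(Y\mid Z)=m\{\mathrm{tr}(BZ)\}$ with $B$ symmetric and $m$ strictly monotone, Theorem 1 shows that every orthonormal eigenbasis of the OLS matrix diagonalizes $B$.

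*Hulls that do not come from symmetry.* Let $p=2l$ and $1\le r\le l-2$. Let $C_0,\dots,C_r$ be symmetric matrices with $C_iC_j+C_jC_i=2\delta_{ij}I$. Ferus, Karcher and Münzner (1981) showed that
$$F(x)=|x|^4-2\sum_i(x^TC_ix)^2$$
is a Cartan–Münzner polynomial, and that infinitely many of the resulting hypersurfaces are not group orbits.

Take $q\propto\exp\{F(z)-2|z|^4\}$. Lemma 3 of the Appendix, applied to the algebra generated by $|x|^2$ and $F$, shows that a rescaling standardizes $q$ and that $V(b)\subseteq\mathrm{span}\{b,\nabla F(b)\}$. Theorem 3 gives $\kappa_1=2$. So the index of every strictly monotone single-index regression lies in
$$\mathrm{span}\Big\{\beta,\ \sum_i(\beta^TC_i\beta)C_i\beta\Big\}.$$

When the hypersurfaces are not orbits, a generic plane of this form is not the fixed space of any group of symmetries of $Z$. Otherwise it would contain the normal space of a principal orbit of the full symmetry group. That orbit would have codimension two, and its components would be leaves.

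*The role of iteration.* Let $f_1,\dots,f_s$ be homogeneous polynomials of distinct even degrees, all at least four. For small $\epsilon\ne0$,
$$\psi(x)=e^{-|x|^2/2}+\epsilon e^{-|x|^2/4}\sum_i f_i(x) \tag{4.1}$$
is the characteristic function of a standardized density satisfying T. Indeed, the perturbation of the normal density is a polynomial times $e^{-|z|^2}$. Evaluating $\nabla\psi(tb)$ gives $V(b)=\mathrm{span}\{b,\nabla f_1(b),\dots,\nabla f_s(b)\}$.

With $s=1$, the first round of COZY vectors is planar for an arbitrary $f_1$. The rigidity in Theorem 3 comes from the later rounds. For $f_1=\sum x_i^4$, the hull $L(b)$ is invariant under the Hessian $12\,\mathrm{diag}(b_i^2)$. It is therefore all of $\mathbb R^p$ when the $b_i^2$ are distinct and nonzero.

Finally, let $x=(x_1,x_2)$ be an $n\times2$ matrix, $n\ge3$, and use $|x_1|^4$, $|x_2|^6$ and $(x_1^Tx_2)^4$ in (4.1). Generically $V(x)=\{xA:A=A^T\}$ and $L(x)=\{xA:A\in\mathbb R^{2\times2}\}$, so $\kappa_1=4$. The spaces $L(x)^\perp=\{w:x^Tw=0\}$ do not form an integrable distribution, so they are not tangent to the leaves of a foliation. The bound $k\le3$ in Theorem 5 therefore cannot be raised.

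## 5. Tail behavior

Theorems 1 and 2 need only second moments. In Theorem 3, however, the tail condition cannot be weakened to any smaller power of $|Z|$.

**Theorem 6.** *For every $0<\alpha<1$ there is a standardized $Z$ in $\mathbb R^3$ with a positive density and $E\exp(c|Z|^\alpha)<\infty$ for some $c>0$, such that $\kappa_1=2$ but none of the alternatives in Theorem 3 holds with $d=1$.*

The example is built from spherical curves of constant width. Its self-consistent planes are those of the great circles normal to the curves.

## 6. Discussion

### 6.1. Overview

Eaton's theorem is the first of a sequence of classifications, indexed by the number of extra dimensions one is willing to retain. We have completed the sequence up to a doubling of the dimension, under T. Beyond that level our results concern single directions. When $\kappa_1\ge4$ and more than one round of iteration is needed, Theorem 4 gives a characterization but not a list. All results here are at the population level.

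### 6.2. Relation to geometry

The subspaces in Theorem 4(ii) are analogous to the generalized sections of group actions studied by Gorodski, Olmos and Tojeiro (2004). The idea of confining focal points to the singular set, used in Lemma 2, appears in the work of Wang (1987) and Alexandrino (2004) on transnormal maps. There the normal distribution is assumed integrable. Here neither a group nor a foliation is given in advance, and both the algebra and its closure under $\Delta$ are derived from (2.1). The algebraic part of Lemma 3 is due to Mendes and Radeschi (2020); we include a short proof. The link between constant width and common normal planes goes back to Robertson (1964).

## APPENDIX: PROOFS

**Proof of Proposition 1.** By uniqueness of Fourier transforms, $E(a^TZ\mid P_SZ)=0$ if and only if $a^T\nabla\psi$ vanishes on $S$. Taking all $a\perp S$ shows that (i) and (ii) are equivalent. Taking $S=\mathrm{span}(b)$ shows that $a\perp V(b)$ if and only if $a^T\nabla\psi(tb)=0$ for all $t$. Hence (ii) and (iii) are equivalent. Condition (ii) passes to intersections and, since $\nabla\psi$ is continuous, to limits. □

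**Proof of Theorem 1.** We may assume that $m$ is increasing. For $S=L(b)$,
$$Q_S\beta=E\{m(b^TZ)E(Q_SZ\mid P_SZ)\}=0,$$
so $L(\beta)\subseteq L(b)$.

Now take $S=L(\beta)$, $t=b^TZ$ and $s=b^TP_SZ$. Since $E(t-s\mid P_SZ)=0$,
$$E\{m(t)(t-s)\mid P_SZ\}=E[\{m(t)-m(s)\}(t-s)\mid P_SZ].$$
The left side has expectation $b^TQ_S\beta=0$. The integrand on the right is positive unless $t=s$. Thus $|Q_Sb|^2=E(t-s)^2=0$, which proves (i).

For (ii), apply (i) to the response $\phi'(a+b^TZ)$, whose OLS vector is $\beta$. □

**Lemma 1.** *Put $\kappa_0=0$. If $\kappa_j=\kappa_{j-1}+1<p$ for some $j\ge1$, then $Z$ is spherical about a subspace of dimension at most $\kappa_j-j$.*

**Proof.** Choose a $(j-1)$-tuple of vectors whose span has a hull $S$ of dimension $\kappa_{j-1}$. For every nonzero $w\perp S$, the hull of $S+\mathrm{span}(w)$ has dimension at most $\kappa_j$. Hence $S+\mathrm{span}(w)$ is self-consistent. By Proposition 1, $Q_S\nabla\psi(s+w)$ is a multiple of $w$ for all $s\in S$. Since $\dim S^\perp\ge2$, the value $\psi(s+w)$ depends only on $s$ and $|w|$. So $Z$ is spherical about $S$.

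If tuples converge to the chosen one, any limit of their hulls is self-consistent, contains $S$, and has dimension at most $\kappa_{j-1}$. It therefore equals $S$. Thus the hull $S'$ of a nearby tuple has the same dimension as $S$ and is close to it. In particular, $Z$ is also spherical about $S'$.

Let $B\supseteq S^\perp$ have maximal dimension among subspaces such that $Z$ is spherical about $B^\perp$. We claim that $S'^\perp\subseteq B$. Otherwise take $u\in S'^\perp\setminus B$. By closeness, $u$ is not orthogonal to $B$. The reflection along $u$ preserves the law of $Z$ and carries $B$ to a different hyperplane of $B^+=B+\mathrm{span}(u)$.

Let $e,e'\in B^+$ be normals to these two hyperplanes, and write $y^+=P_{B^+}y$. Rotational invariance within each hyperplane shows that, for a dense set of $y$, the vector $P_{B^+}\nabla\psi(y)$ lies in both $\mathrm{span}(y^+,e)$ and $\mathrm{span}(y^+,e')$ (over $\mathbb C$). As $\dim B^+\ge3$, it is a multiple of $y^+$ for a dense set of $y$, and hence whenever $y^+\neq0$. So $Z$ is spherical about $(B^+)^\perp$, contradicting maximality.

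Thus $B^\perp\subseteq S'$ for all nearby tuples. Choosing one in general position gives $\dim B^\perp+j-1\le\kappa_{j-1}$. □

**Proof of Theorem 2.** Sufficiency was noted in Section 3.1. If $\kappa_d<p$, adjoining a vector outside a largest hull shows that $\kappa_0<\kappa_1<\dots<\kappa_d$. Hence $\kappa_j-j\le\kappa_d-d$ for $j\le d$. If also $\kappa_d<2d$, some increment equals one, and Lemma 1 applies. □

**The algebra of a predictor.** Assume T, and let $\mu_j(x)=E(x^TZ)^j$. The function $t\mapsto a^T\nabla\psi(tb)$ is analytic in a strip, so
$$V(b)=\mathrm{span}\{\nabla\mu_j(b):j\ge2\}.$$
Thus $S$ is self-consistent if and only if every $\nabla\mu_j$ maps $S$ into itself. By polarization, this is equivalent to closure of $S$ under the multilinear maps
$$T_j(s_1,\dots,s_j)=E\{(s_1^TZ)\cdots(s_j^TZ)Z\}.$$

Let $\mathcal T$ be the smallest class of polynomial vector fields that contains the identity and is closed under $(X_1,\dots,X_j)\mapsto T_j(X_1,\dots,X_j)$. Then $L(x)=\mathrm{span}\{X(x):X\in\mathcal T\}$.

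Put $k=\kappa_1$ and $\Omega=\{x:\dim L(x)=k\}$. The complement of $\Omega$ is a proper algebraic set, and $P(x)=P_{L(x)}$ is smooth on $\Omega$. For $x\in\Omega$, the set $\Omega\cap L(x)$ is dense in $L(x)$, and $L(y)=L(x)$ for each $y$ in it. Define
$$\mathcal A=\{\text{polynomials } f:\ \nabla f(x)\in L(x)\text{ for all }x\in\Omega\}.$$
This is an algebra containing every $\mu_j$, including $\mu_2=|x|^2$. It is graded because $L(tx)=L(x)$ for $t\ne0$. Write $H_f$ for the Hessian of $f$. We need three properties.

**A.1.** If $f\in\mathcal A$ and $x\in\Omega$, then $\nabla f$ maps $L(x)$ into itself, by density and continuity. Hence $H_f(x)$ preserves $L(x)$ and, being symmetric, also $L(x)^\perp$.

**A.2.** If $f,h\in\mathcal A$, then $\nabla f^T\nabla h$ and $h(x+\nabla f(x))$ belong to $\mathcal A$. This follows from A.1 and the chain rule.

**A.3.** If $X,X'\in\mathcal T$, then $X^TX'\in\mathcal A$. It suffices to show that the transposed Jacobian $J_X(x)^T$ preserves $L(x)$. This is clear for the identity. For $X=T_j(X_1,\dots,X_j)$ and $a\in L(x)$, it follows by induction from
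$$J_X^Ta=\sum_iJ_{X_i}^T\,T_j(X_1,\dots,X_{i-1},a,X_{i+1},\dots,X_j).$$

**Lemma 2.** *Under T, $\mathcal A$ is a Laplacian algebra. Moreover, if $f\in\mathcal A$, the eigenvalues of $H_f(x)$ on $L(x)^\perp$ are constant on every connected subset of $\Omega$ on which all members of $\mathcal A$ are constant.*

**Proof.** Let $C$ be such a subset and let $x_0\in C$. Choose $k$ fields in $\mathcal T$ that span $L(x_0)$, and let $D$ be their Gram determinant. By A.3, $D\in\mathcal A$. Put $\Phi_t(x)=x+t\nabla f(x)$. By A.2, the polynomial
$$\pi(t)=D(\Phi_t(x))$$
is the same for all $x\in C$, and $\pi(0)\ne0$.

Fix $x\in C$ and $t$ with $\pi(t)\ne0$, so that $\Phi_t(x)\in\Omega$. For $y$ near $x$ we have $\Phi_t(y)\in\Omega\cap L(y)$. Hence $P(\Phi_t(y))=P(y)$, and
$$y=P(\Phi_t(y))\,y. \tag{A.1}$$
Suppose that $v\perp L(x)$ and $\{I+tH_f(x)\}v=0$. Then the derivative of $\Phi_t$ at $x$ along $v$ vanishes. Differentiating (A.1) along $v$ gives $v=P(x)v=0$.

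So every nonzero eigenvalue of $H_f(x)$ on $L(x)^\perp$ equals $-1/t$ for a root $t$ of $\pi$. The ordered eigenvalues are continuous on $C$ and take finitely many values, so they are constant.

It remains to show that $\Delta f\in\mathcal A$. Let $x_0\in\Omega$ and $w\perp L(x_0)$. Solve $\dot x=\{I-P(x)\}w$ locally, with $x(0)=x_0$. All members of $\mathcal A$ are constant on this curve. By the first part, so is $\mathrm{tr}\{(I-P)H_f\}$. At $x_0$ the remaining part of $\Delta f$ has derivative
$$\mathrm{tr}(\dot PH_f)+\mathrm{tr}(P\dot H_f).$$
Relative to $L(x_0)\oplus L(x_0)^\perp$, the matrix $\dot P$ has zero diagonal blocks, whereas $H_f$ is block diagonal. So the first term is zero. The second term is the Laplacian, within $L(x_0)$, of $w^T\nabla f$. That function vanishes on $L(x_0)$ by A.1. Thus $w^T\nabla\Delta f(x_0)=0$ for all $w\perp L(x_0)$, as required. □

**Lemma 3.** *A Laplacian algebra $\mathcal B$ has finitely many homogeneous generators $\rho$, which may be taken to include $|x|^2$. Let $Z$ have a density $q$ and satisfy T; it need not be standardized. Then all $\mu_j$ belong to $\mathcal B$ if and only if $q$ is a function of $\rho$.*

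**Proof.** Equip the polynomials with the inner product $\langle f,h\rangle=\{f(\partial)h\}(0)$. Different degrees are orthogonal, and $\Delta$ is adjoint to multiplication by $|x|^2$. The orthogonal complement $\mathcal N$ of $\mathcal B$ is therefore graded and closed under $\Delta$.

Let $G$ be standard normal. The orthogonality of Hermite polynomials gives
$$E\{f(G)h(G)\}=\langle e^{\Delta/2}f,e^{\Delta/2}h\rangle.$$
So $\mathcal N$ is also the complement of $\mathcal B$, among polynomials, for the Gaussian inner product. It follows that $\mathcal B\mathcal N\subseteq\mathcal N$. The projection $R$ on $\mathcal B$ along $\mathcal N$ thus preserves degree and satisfies $R(fh)=fRh$ for $f\in\mathcal B$.

The ideal generated by the homogeneous members of $\mathcal B$ of positive degree is generated by finitely many of them, say $\rho_1=|x|^2,\rho_2,\dots,\rho_N$. Applying $R$ to a relation $f=\sum h_i\rho_i$, and using induction on the degree, shows that these generate $\mathcal B$.

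For $h$ homogeneous of degree $j$, we have $\langle\mu_j,h\rangle=j!\,Eh(Z)$. Hence all $\mu_j$ lie in $\mathcal B$ if and only if
$$Eh(Z)=0\quad\text{for all }h\in\mathcal N. \tag{A.2}$$

Assume (A.2), and let $h\in\mathcal N$ and $f\in\mathcal B$. The function $t\mapsto E\{h(Z)f(Z)\cos(t|Z|)\}$ is analytic in a strip by T. All its Taylor coefficients at zero vanish, so it is zero. Consequently $E\{h(Z)f(Z)1(|Z|\le r)\}=0$ for all $r$. Polynomial approximation on compact sets now gives $E\{h(Z)\mid\rho(Z)\}=0$. Therefore, for every polynomial $h$,
$$E\{h(Z)\mid\rho(Z)\}=(Rh)(Z). \tag{A.3}$$

The same identity holds for $G$, which satisfies (A.2). The conditional laws given $\rho$ have compact support, so they are determined by their moments. Thus $Z$ and $G$ have the same conditional laws given $\rho$. The ratio of their densities is then the likelihood ratio of $\rho(Z)$ to $\rho(G)$, and $q$ is a function of $\rho$.

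Conversely, if $q$ is a function of $\rho$, the conditional laws agree. Then (A.3) for $G$ implies (A.2) for $Z$. □

**Proof of Theorem 4.** If $\kappa_1\le k$, use $\mathcal A$. Lemmas 2 and 3 give (i). Property A.1 gives (ii) at points of $\Omega$, and limits of these subspaces give it elsewhere.

Conversely, (i) and Lemma 3 show that each $\mu_j$ is a polynomial in $\rho$. The subspaces in (ii) are then mapped into themselves by each $\nabla\mu_j$, so they are self-consistent. □

**Proof of Theorem 5.** Let $W(x)=\{\nabla f(x):f\in\mathcal A\}$. Its maximal dimension $r$ is attained on an open dense set. We have $r\le k$, and $V(x)\subseteq W(x)$. We first show that $r=k$. This is immediate if some $V(b)$ has dimension $k$.

If $r=1$, then $V(x)=\mathrm{span}(x)$ for all $x$, so $k=1$. If $r=2$, then on some open set $W(x)$ has basis $x,\nabla f(x)$, with $f\in\mathcal A$ homogeneous. The derivatives of these two fields along themselves and each other are multiples of $x$, $\nabla f$ and $\nabla|\nabla f|^2$. All lie in $W(x)$, by A.2. Thus $W$ is integrable with totally geodesic leaves, and the leaf through $x$ is an open piece of the plane $W(x)$. Each $\nabla\mu_j$ maps this piece into the plane and, being polynomial, maps the whole plane into itself. So $W(x)$ is self-consistent, and $k=2$. It follows that $r=k$ whenever $k\le3$.

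Choose $x_0\in\Omega$ at which $\dim V$ is maximal and some $f_1,\dots,f_k\in\mathcal A$ have independent gradients. Let $M$ be the connected component containing $x_0$ of the common level set of $\mathcal A$. It is compact and lies in a sphere.

The Gram determinant of the $\nabla f_i$ and the determinant $D$ of Lemma 2 belong to $\mathcal A$. They are therefore nonzero on $M$. So, near $M$, the $\nabla f_i$ form a basis of $L(x)$, and every member of $\mathcal A$ is locally constant on the level sets of $(f_1,\dots,f_k)$. Hence $M$ is a submanifold of codimension $k$ with normal spaces $L(x)$.

For $f\in\mathcal A$, the derivative of the normal field $\nabla f$ along a tangent vector $w$ is $H_fw$. This is tangent to $M$, by A.1. Thus $\nabla f$ is parallel, with shape operator $-H_f|_{L(x)^\perp}$. The $\nabla f_i$ form a global parallel frame, so every parallel normal field has this form. By Lemma 2 the principal curvatures are constant, and $M$ is isoparametric. By A.2, every member of $\mathcal A$ is constant on each leaf $\{x+\nabla f(x):x\in M\}$. By Lemma 3, so is $q$.

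For the converse, apply Theorem A of Mendes and Radeschi (2020) to the equidistant partition in I.1. The homogeneous polynomials constant on the leaves generate a Laplacian algebra whose level sets are the leaves. By Lemma 3, this algebra contains every $\mu_j$. Thus $\nabla\mu_j$ is normal to the leaves. By I.1 and continuity, it maps each normal space of $M$ into itself. These spaces are therefore self-consistent, and they cover $\mathbb R^p$. □

**Proof of Theorem 3.** Sufficiency follows from Section 3.1 and the converse part of Theorem 5.

Suppose that $\kappa_d\le2d<p$. If some increment $\kappa_j-\kappa_{j-1}$ with $j\le d$ equals one, Lemma 1 gives (a), as in the proof of Theorem 2. Otherwise $\kappa_j=2j$ for all $j\le d$. In particular $\kappa_1=2$. By Theorem 5 and I.2, $q$ is a function of $|z|$ and a Cartan–Münzner polynomial of degree $g$. The cases $g=1$ and $g=2$ give (a) and (b).

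Suppose that $g\ge3$, and take $x_0$ and $M$ from the preceding proof. Since $\kappa_1=2$, we have $\dim V(x_0)=2$. So some $\nabla\mu_j(x_0)$ is not parallel to $x_0$. On the tangent space of $M$, the Hessian $H_{\mu_j}(x_0)$ is then a multiple of the identity plus a nonzero multiple of the shape operator of $M$ in its sphere. It has $g$ distinct eigenvalues there.

Choose a tangent vector $w$ with a nonzero component in each eigenspace. The hull of $\mathrm{span}(x_0,w)$ contains $L(x_0)$ and is invariant under $H_{\mu_j}(x_0)$. Its dimension is at least $2+g$. Thus $\kappa_2\ge5$, which forces $d=1$ and gives (c). □

**Proof of Theorem 6.** For small $\epsilon>0$, let $n(\theta)$ be the unit vector in the direction of $(\cos\theta,\sin\theta,\epsilon\cos3\theta)$. Then $n(\theta+\pi)=-n(\theta)$. The planes $\Pi_\theta=n(\theta)^\perp$ cover $\mathbb R^3$, because $n(\theta)^Tx$ changes sign or vanishes.

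The equation $\dot u=-(u^T\dot n)n$ has $\pi$-periodic coefficients and transports $\Pi_0$ isometrically to $\Pi_\theta$. At $\theta=\pi$ it returns to the same plane with the normal reversed, so it acts there as a reflection. Hence there are orthonormal analytic solutions $a(\theta),e(\theta)\in\Pi_\theta$ with
$$a(\theta+\pi)=a(\theta),\qquad e(\theta+\pi)=-e(\theta).$$
With suitable signs, they converge in $C^1$ to $(0,0,1)$ and $(-\sin\theta,\cos\theta,0)$ as $\epsilon\to0$. Put
$$x(\theta,t)=e(\theta)\cos t+a(\theta)\sin t.$$

For $\epsilon=0$ these are longitude and latitude coordinates. For small $\epsilon$, therefore, $x$ is an analytic diffeomorphism of $(\mathbb R/2\pi\mathbb Z)\times[-\pi/4,\pi/4]$ onto a band in the unit sphere. Also, the points with $\pi/4\le|t|\le\pi/2$ avoid the narrower band $|t|\le\pi/8$.

Fix $1<s<1/\alpha$. Let $c_0\ge0$ be an even function of Gevrey class $s$, supported in $(-\pi/8,\pi/8)$, with a unique maximum at zero. Define $f(x(\theta,t))=c_0(t)$ on the band, and $f=0$ elsewhere on the sphere. Since $-x(\theta,t)=x(\theta+\pi,-t)$, the function $f$ is even.

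The unit circle of $\Pi_\theta$ consists of the points $x(\theta,t)$ and $x(\theta+\pi,t)$ with $|t|\le\pi/2$. On the band, $\partial x/\partial\theta$ is a nonzero multiple of $n(\theta)$, and $f$ does not depend on $\theta$. So the gradient of $f$ lies in $\Pi_\theta$ along this entire circle.

Let $\chi(x)=c_1(|x|)f(x/|x|)$, where $c_1$ is a nonzero real function of Gevrey class $s$ supported in $(1,2)$. Then $\chi$ is even, compactly supported and of Gevrey class $s$. Its inverse Fourier transform $\check\chi$ is therefore real and bounded by $C\exp(-c|z|^{1/s})$ [Rodino (1993), Chapter 1].

Let $q_0$ be the standardized density proportional to $\exp(-c'|z|^\alpha)$. For small $\eta>0$, the function $q=q_0+\eta\check\chi$ lies between $q_0/2$ and $2q_0$. Its Fourier transform is a radial function plus $\eta\chi$. Since $\chi$ vanishes near the origin, $q$ is a standardized density. By Proposition 1 every $\Pi_\theta$ is self-consistent, so $\kappa_1\le2$.

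In $\mathbb R^3$, alternative (c) is absent, and both (a) and (b) imply invariance under the rotations about some axis. The set where $f$ is maximal, which is the closed curve $e(\theta)$, would then be a circle. Being symmetric about the origin, it would be a great circle. But $\dot e$ is a nonzero multiple of $n$, and the vectors $n(\theta)$ span $\mathbb R^3$. This is a contradiction. In particular $Z$ is not spherical, so $\kappa_1=2$. □

## References

Abresch, U. (1983). Isoparametric hypersurfaces with four or six distinct principal curvatures. *Math. Ann.* **264** 283–302.

Alexandrino, M. M. (2004). Integrable Riemannian submersion with singularities. *Geom. Dedicata* **108** 141–152.

Cartan, É. (1939). Sur des familles remarquables d'hypersurfaces isoparamétriques dans les espaces sphériques. *Math. Z.* **45** 335–367.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Ann. Statist.* **30** 455–474.

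Cook, R. D. and Nachtsheim, C. J. (1994). Reweighting to achieve elliptically contoured covariates in regression. *J. Amer. Statist. Assoc.* **89** 592–599.

Eaton, M. L. (1986). A characterization of spherical distributions. *J. Multivariate Anal.* **20** 272–276.

Ferus, D., Karcher, H. and Münzner, H. F. (1981). Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.* **177** 479–502.

Gorodski, C., Olmos, C. and Tojeiro, R. (2004). Copolarity of isometric actions. *Trans. Amer. Math. Soc.* **356** 1585–1608.

Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* **21** 867–889.

Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.* **41** 464–483.

Li, B. and Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. *Ann. Statist.* **37** 1272–1298.

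Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17** 1009–1052.

Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* **107** 168–179.

Mendes, R. A. E. and Radeschi, M. (2020). Laplacian algebras, manifold submetries, and the inverse invariant theory problem. *Geom. Funct. Anal.* **30** 536–573.

Mendes, R. A. E. and Radeschi, M. (2023). Maximality of Laplacian algebras, with applications to invariant theory. *Ann. Mat. Pura Appl.* **202**. arXiv:2012.07914.

Münzner, H. F. (1980, 1981). Isoparametrische Hyperflächen in Sphären, I and II. *Math. Ann.* **251** 57–71 and **256** 215–232.

Robertson, S. A. (1964). Generalised constant width for manifolds. *Michigan Math. J.* **11** 97–105.

Rodino, L. (1993). *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific, Singapore.

Tarpey, T. and Flury, B. (1996). Self-consistency: A fundamental concept in statistics. *Statist. Sci.* **11** 229–243.

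Terng, C.-L. (1985). Isoparametric submanifolds and their Coxeter groups. *J. Differential Geom.* **21** 79–107.

Thorbergsson, G. (1991). Isoparametric foliations and their buildings. *Ann. of Math.* **133** 429–446.

Wang, Q.-M. (1987). Isoparametric functions on Riemannian manifolds. I. *Math. Ann.* **277** 639–646.
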